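\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{open}{Open Question}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}

\begin{document}
\title{Logarithmic Balance Is Optimal for Perpetually Fair Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The same $n$ ranked items are handed out to $n$ players on each of $n$ days, one item per player. Adams and Segal-Halevi proved that some latin square gives every player one of the top $\ceil{n/t}$ items within the first $t$ days, for all $t$.

We extend this guarantee from the best item of a bundle to all its items. For every $n$, we construct a latin square in which the $j$-th best item of every player after $t$ days is among the top $\ceil{(j+C\log j)n/t}$, where $C$ is an absolute constant. With $\log(2j)$ in place of $\log j$, the bound holds in any $t$ consecutive days. No non-decreasing term of order $o(\log j)$ can replace $C\log j$.

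We also show that the smallest $c$ for which ordinal proportionality up to $c$ items (PROP$c$) can hold after every day is $\Theta(\log n)$. In particular, neither $c=2$ nor any other constant works for all $n$. This answers an open question of Adams and Segal-Halevi.
\end{abstract}

\section{Introduction}
A hospital ward has $n$ nurses and $n$ daily duties, ranging from pleasant to exhausting. Any rotation equalizes the workload after $n$ days. But a nurse who inspects the roster after a week, or looks only at the past month, may find that she has had far fewer pleasant duties than her colleagues. How small can the head nurse keep such gaps?

Adams and Segal-Halevi \cite{AS} studied this problem under the name \emph{Fair Repeated Assignment}. Ideally, the $j$-th best item that a player holds after $t$ days would be among the top $\ceil{jn/t}$. They showed that the case $j=1$, called \emph{top-balance}, can be satisfied by a latin square for every $n$. The condition for all $j$, called \emph{full-balance}, cannot be satisfied for $n>61$. A slightly weaker condition implies ordinal PROP1, but cannot be satisfied for $n>108$.

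They then asked whether a further relaxation, \emph{$c$-balance}, which implies ordinal PROP$c$, can be satisfied for all $n$ with a constant $c$. They announced, without proof, that $c=O(\log n)$ suffices. They also asked whether some relaxation of top-balance can hold in every period of consecutive days.

We strengthen their existence theorem and answer both questions.
\begin{itemize}
\item For every $n$ there is a top-balanced latin square that satisfies full-balance with $j$ relaxed to $j+C\log j$. The loss does not depend on $n$ or $t$, and it vanishes at $j=1$. The same square gives every player one of the top $\ceil{(1+C)n/t}$ items in any $t$ consecutive days (Theorem~\ref{thm:main} and Corollary~\ref{cor:ranks}).
\item The order $\log j$ is optimal among non-decreasing losses, and no $c$-balanced sequence exists when $n\ge 4^{16c+1}$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}).
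\item For $2\le T\le n$, the smallest $c$ for which ordinal PROP$c$ can hold after each of the first $T$ days is $\Theta(\log T)$. Our square attains this order for all $T$ at once (Theorem~\ref{thm:prop}).
\end{itemize}

Section~\ref{sec:setting} fixes the notation. Sections~\ref{sec:upper}--\ref{sec:prop} contain the construction, the lower bound and their consequences for proportionality. Section~\ref{sec:open} discusses the leading constant, and Section~\ref{sec:related} describes related work.

\section{Setting}\label{sec:setting}
We use the model of \cite{AS}. Players and items are both numbered by $[n]=\{1,\ldots,n\}$, and items with smaller numbers are better. A \emph{permutation sequence} specifies a bijection between items and players for each day. We write $Z_i^t$ for the multiset of items that player $i$ receives in the first $t$ days, and $Z_i^t[j]$ for its $j$-th best element. A sequence of $n$ days is \emph{top-balanced} if $Z_i^t[1]\le\ceil{n/t}$ for all $i,t\in[n]$.

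We view a sequence as a table. The cell $(t,k)$, in column $t$ and row $k$, holds the player who gets item $k$ on day $t$. An $n\times n$ table is a \emph{latin square} if every row and every column contains each player once.

A \emph{rectangle} is a set $I\times J$, where $I$ is an interval of columns and $J$ is an interval of rows. Let $N_i(I,J)$ be the number of its cells that hold player $i$. The average of this number over the players is
\[
\mu(I,J):=|I|\,|J|/n .
\]
We write $\log$ for $\log_2$, and put $\lambda(x):=\log(2+x)$. For $x\ge0$, $0\le\theta\le1$ and $a\ge1$,
\begin{equation}\label{eq:lambda}
1\le\lambda(x)\le1+x,\qquad \theta\lambda(x)\le\lambda(\theta x),\qquad \lambda(a+ax)\le\lambda(x)+\log(2a).
\end{equation}
The middle inequality follows from concavity. All constants hidden in $O(\cdot)$ are absolute.

\section{Fairness in Every Period: Log-Balance}\label{sec:upper}
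A player may choose any period $I$ and any range of items $J$, and compare what she received with her entitlement $\mu(I,J)$. We ask that the difference be at most logarithmic in the entitlement.

\begin{definition}
A filled rectangle $I\times J$ is \emph{$K$-even} if, for every player $i$,
\[
|N_i(I,J)-\mu(I,J)|\le K\lambda(\mu(I,J)).
\]
It is \emph{$K$-log-balanced} if every rectangle contained in it is $K$-even.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $K\ge1$ such that, for every $n$, some $n\times n$ latin square is both top-balanced and $K$-log-balanced. It can be found in time polynomial in $n$.
\end{theorem}

In terms of ranks, the theorem gives the following. The case $j=1$ of part (a) is Theorem~1 of \cite{AS}.

\begin{corollary}\label{cor:ranks}
There is an absolute constant $C$ such that the square of Theorem~\ref{thm:main} has the following properties, for every player $i$ and all $1\le j\le t\le n$.

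(a) $Z_i^t[j]\le\ceil{(j+C\log j)\,n/t}$.

(b) If the square is repeated periodically, then in any $t$ consecutive days, player $i$ gets at least $j$ items from the top $\ceil{(j+C\log(2j))\,n/t}$.
\end{corollary}
\begin{proof}
Suppose that in some $t$ consecutive days player $i$ gets fewer than $j$ items from the top $k$, where $k\le n$. Put $\mu=tk/n$. These days form at most two intervals of columns, so $\mu<j+2K\lambda(\mu)$. Since $2K\lambda(\mu)\le\mu/2+O(1)$, we get $\mu=O(j)$. Substituting back gives $\mu<j+C'\log(2j)$ for an absolute constant $C'$.

Take $C=2C'$. Then (b) holds, and so does (a) for $j\ge2$. For $j=1$, part (a) is top-balance. \qed
\end{proof}

For the rest of this section, we omit $K$ from ``$K$-even'' and ``$K$-log-balanced'' when it is bounded by an absolute constant. We use two immediate observations. First, a rectangle that can be cut into $O(1)$ even rectangles is even, and likewise for log-balance. Second, an even rectangle with $\mu=O(1)$ contains each player $O(1)$ times, and is therefore log-balanced.

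We also use a standard consequence of Hall's marriage theorem:
\begin{quote}
(H) A bipartite graph with $w$ vertices on each side has a perfect matching if every vertex has at most $w/2$ non-neighbors on the other side.
\end{quote}

The proof of Theorem~\ref{thm:main} needs three lemmas. The first produces log-balance, the second produces top-balance, and the third combines them in a table that is not yet latin. The first lemma applies a known flow-rounding technique \cite{Knuth,DFKO} recursively.

\begin{lemma}[Spreading lemma]\label{lem:spread}
There is an absolute constant $K_0$ with the following property. Let $I_0\times J_0$ be a filled rectangle with $b$ rows, in which no column contains a player twice. Its entries can be rearranged within their columns so that:

(a) For every player $i$ and rectangle $I\times J\subseteq I_0\times J_0$,
\[
|N_i(I,J)-\nu|\le K_0\lambda(\nu),\qquad\text{where }\nu=N_i(I,J_0)\,|J|/b .
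\]

(b) A player with at most $b$ cells in $I_0\times J_0$ has at most one in each row.

(c) If $I\times J_0$ is even for every interval $I\subseteq I_0$, the result is log-balanced.
\end{lemma}
We call this rearrangement \emph{spreading} the rectangle.

\begin{proof}
Cut $J_0$ into two intervals whose sizes differ by at most one, and continue recursively down to single rows. Call all these intervals, including $J_0$, \emph{blocks}. Each of the two parts of a block has between $1/3$ and $2/3$ of its rows.

We process the blocks from the largest down. Suppose we have decided which players occupy a block $B$ in each column. Let $B',B''$ be its parts, and put $\theta=|B'|/|B|$. Build a network with a node for each column $t\in I_0$, a node for each pair $(t,i)$ of a column and a player, and these arcs:
\begin{itemize}
\item an arc from the source to $t$, which must carry exactly $|B'|$ units;
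\item an arc of capacity $1$ from $t$ to $(t,i)$, whenever $i$ occupies $B$ in column $t$;
\item an arc from $(t,i)$ to $(t+1,i)$, or to the sink if $t=\max I_0$, whose flow must lie between the floor and the ceiling of $\theta N_i(I_0\cap[t],B)$.
\end{itemize}
Sending $\theta$ along every arc of the second kind gives a feasible flow. All bounds are integers, so there is a feasible integral flow. In column $t$, put in $B'$ the players whose arcs of the second kind carry a unit, and put the other occupants of $B$ in $B''$. For either part $B^*$ and every initial segment $I$ of $I_0$, we get
\begin{equation}\label{eq:round}
\Big|N_i(I,B^*)-\frac{|B^*|}{|B|}N_i(I,B)\Big|<1 .
\end{equation}
For an arbitrary interval $I\subseteq I_0$, the left side is therefore less than $2$.

(a) Fix $i$ and $I$. Give an interval $X\subseteq J_0$ the \emph{weight} $w(X)=N_i(I,J_0)|X|/b$ and the \emph{error} $E(X)=|N_i(I,X)-w(X)|$. We have $E(J_0)=0$ and $E(B^*)\le\frac23E(B)+2$. Hence every block has error at most $6$.

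An \emph{end-piece} is a non-empty initial or final segment of a block. Let $X$ be an end-piece and $B$ the smallest block containing it. Either $X=B$, or $X$ consists of one part of $B$ and an end-piece of the other part. Thus $|B|\le3|X|$, and we can remove a block from $X$ so as to leave either nothing or an end-piece of weight at most $\frac23w(X)$.

After $O(\lambda(w(X)))$ such removals, any remainder has weight at most $1$. It lies in a block of weight at most $3$, so its error is at most $9$. Therefore $E(X)=O(\lambda(w(X)))$. Finally, every interval $J$ is a disjoint union of at most two end-pieces, as one sees from the smallest block containing it.

(b) By \eqref{eq:round} and integrality, $N_i(I_0,B)\le|B|$ implies $N_i(I_0,B^*)\le|B^*|$. Apply this down to single rows.

(c) Put $\mu=\mu(I,J)$. By the hypothesis and \eqref{eq:lambda},
\[
|\nu-\mu|=\frac{|J|}{b}\cdot O\big(\lambda(\mu(I,J_0))\big)=O(\lambda(\mu)).
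\]
In particular $\nu=O(1+\mu)$, so $\lambda(\nu)=O(\lambda(\mu))$. Now apply (a). \qed
\end{proof}

We secure top-balance using only the cells under a hyperbola,
\[
H:=\{(t,k)\in[n]\times[n]: tk\le n\}.
\]
As in \cite{AS}, each new column serves the players whose best item is no longer good enough. We add a rule for the order in which they are served, and a reflection. Together these prevent any player from being served too often. Table~\ref{tab:P} shows an example.

\begin{lemma}\label{lem:hyperbola}
There is a filling $P$ of $H$ such that, for all $t,k\in[n]$:

(a) If $tk\le n$, then $[t]\times[k]$ contains each player at most once. In particular, no row or column of $H$ contains a player twice.

(b) If $tk\ge n$, then $H\cap([t]\times[k])$ contains each player at least once.

(c) For every real $a>0$, each player has $O(1)$ cells in the columns between $a$ and $2a$, and $O(1)$ cells in the rows between $a$ and $2a$.
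\end{lemma}

\begin{table}[t]
\centering
\begin{tabular}{|*{12}{c|}}
\hline
1&7&11&6&5&4&2&8&12&10&3&9\\
2&8&12&10&3&9&&&&&&\\
3&9&5&4&&&&&&&&\\
4&10&6&&&&&&&&&\\
5&11&&&&&&&&&&\\
6&12&&&&&&&&&&\\
7&&&&&&&&&&&\\
$\vdots$&&&&&&&&&&&\\
12&&&&&&&&&&&\\
\hline
\end{tabular}
\medskip
\caption{The filling $P$ for $n=12$. Here $r=3$ and $\pi=(2\;7)(3\;11)(9\;12)(4\;6)$.}\label{tab:P}
\end{table}

\begin{proof}
Let $r=\floor{\sqrt n}$. We first fill the cells of $H$ in columns $1,\ldots,r$. For $t\le r$, let $Y_t$ consist of the first $n$ cells of $[t]\times[n]$, read row by row:
\[
Y_t=\{(u,k)\in[t]\times[n]:(k-1)t+u\le n\}.
\]
Then $Y_t\subseteq H$ and $[t]\times[\floor{n/t}]\subseteq Y_t\subseteq[t]\times[\ceil{n/t}]$.

When we pass from $Y_{t-1}$ to $Y_t$, the cells that enter are exactly the $\floor{n/t}$ cells of $H$ in column $t$. Equally many cells leave, and all of them have row number greater than $n/t$. Since $2\le t\le\sqrt n$, the number that leave from a column $u<t$ is
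\begin{equation}\label{eq:leave}
\floor{\frac{n-u}{t-1}}-\floor{\frac{n-u}{t}}\le\frac{n}{t(t-1)}+1\le\frac{3n}{t^2}.
\end{equation}

Fill column $1$ with $1,\ldots,n$. For $t=2,\ldots,r$, list the leaving cells by \emph{decreasing column number}, and copy their players in that order into rows $1,\ldots,\floor{n/t}$ of column $t$. Call the result $P_0$. By induction, each $Y_t$ contains each player exactly once.

Let $(t_1,k_1),(t_2,k_2),\ldots$ be the cells of one player, with $t_1<t_2<\cdots$. The cell $(t_l,k_l)$ leaves at time $t_{l+1}$, so
\begin{equation}\label{eq:chain}
k_{l+1}\le n/t_{l+1}<k_l .
\end{equation}
We claim that $t_{l+2}>\frac65t_l$. This is clear if $t_l<\frac56t_{l+1}$. Otherwise, the ordering rule and \eqref{eq:leave} give
\[
k_{l+1}\le(t_{l+1}-t_l)\frac{3n}{t_{l+1}^2}\le\frac{n}{2t_{l+1}},
\]
and then $t_{l+2}>n/k_{l+1}\ge2t_{l+1}$ by \eqref{eq:chain}.

Since $(6/5)^4>2$, at most $8$ of the $t_l$ lie in any range $[a,2a]$. If $k_l,k_{l+1}\in[a,2a]$, then $t_{l+1}\in[n/(2a),n/a]$ by \eqref{eq:chain}. As the $k_l$ decrease, at most $9$ of them lie in $[a,2a]$. Thus $P_0$ satisfies (c).

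We now reflect $P_0$. The set $Y_r$ consists of $[r]\times[r]$ and $z=n-r^2\le2r$ further cells. Call these $x_1,\ldots,x_z$, in reading order. Let $\sigma$ be the involution of $Y_r$ that transposes $[r]\times[r]$ and sends $x_l$ to $x_{z+1-l}$. Define a permutation $\pi$ of the players by $\pi(P_0(x))=P_0(\sigma(x))$ for $x\in Y_r$, and put
\[
P_1(t,k):=\pi(P_0(k,t))\qquad\text{for }(t,k)\in H\text{ with }k\le r .
\]
The fillings $P_0$ and $P_1$ agree on their common domain $[r]\times[r]$. Their domains cover $H$, because $(r+1)^2>n$. Let $P$ be their union. It satisfies (c), since $P_0$ and $P_1$ do.

If $t\le r$, then (a) and (b) follow by comparing $[t]\times[k]$ with $Y_t$. If $k\le r$, use the transpose of $Y_k$ instead. It remains to prove (b) when $t,k>r$. Then $[t]\times[k]$ contains all cells of $Y_r$, except possibly the $x_l$ with $l>r$. For such $l$ we have $z+1-l\le r$, so $x_{z+1-l}=(u,r+1)$ for some $u\le r$. Hence the player $P_0(x_l)=P_1(r+1,u)$ also appears in $[t]\times[k]$. \qed
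\end{proof}

\begin{lemma}\label{lem:plant}
There is an absolute constant $K_1$ such that, for every $n$, there are $K_1$-log-balanced $n\times n$ tables $A$ and $A'$ that agree with $P$ on $H$, where every column of $A$ and every row of $A'$ is a permutation of the players.
\end{lemma}
\begin{proof}
The properties in Lemma~\ref{lem:hyperbola} are invariant under transposition, so it suffices to construct $A$. Spreading any table whose columns are permutations gives a log-balanced table $A_0$.

In each column of $A_0$, overwrite the cells of $H$ by $P$. Players who now appear twice in the column vacate their cell outside $H$, and players who no longer appear take the vacated cells. A player changes her row in a column only if she has a cell of $H$ in that column, either in $P$ or in $A_0$.

For each player, this happens in $O(1)$ of the columns in any range $[a,2a]$ with $a\ge1$. For $P$ this is Lemma~\ref{lem:hyperbola}(c). For $A_0$ it holds because the cells of $H$ in these columns lie in a rectangle with $\mu\le2$.

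We claim that every rectangle $I\times[k]$ of the new table is even. Put $\mu=|I|k/n$. The part in columns $t\le n/k$ has at most $n$ cells and contains each player at most once, so it is even. If other columns remain, let $a>n/k$ be the first. They all lie in $[a,(1+\mu)a]$, since $|I|=\mu n/k\le\mu a$. This range is covered by $O(\lambda(\mu))$ ranges of the form $[a',2a']$. So the counts in this second part differ from those of $A_0$ by $O(\lambda(\mu))$, which proves the claim.

Let $k_h=\floor{n/2^h}$, and cut the rows into \emph{bands} $(k_{h+1},k_h]$, for $0\le h\le\floor{\log n}$. A union $J$ of consecutive bands has the form $[k_h]\setminus[k_{h'}]$ with $|J|\ge k_h/2$. By the claim and \eqref{eq:lambda}, $I\times J$ is even for every interval $I$.

In the band $(k_{h+1},k_h]$, the columns $t\ge2^{h+1}$ contain no cell of $H$. Spread this part of the band; it becomes log-balanced by Lemma~\ref{lem:spread}(c). The rest of the band lies in a rectangle $I\times[k_h]$ with $\mu\le2$, so it is log-balanced by the claim. Do this in every band, and call the result $A$.

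Any rectangle can be cut into at most two pieces inside single bands, and at most one piece whose rows are a union of bands. The former are even because each band is log-balanced. The latter is even because spreading did not change its counts. \qed
\end{proof}

We now combine $A$ and $A'$ into a latin square. Top-balance depends only on the row thresholds $\ceil{n/t}$. Once the row number exceeds a large multiple of $\sqrt n$, consecutive thresholds are far apart, which leaves room to remove repetitions from the rows between them. The top $O(\sqrt n)$ rows are treated separately.

\begin{proof}[of Theorem~\ref{thm:main}]
Fix a constant $b_0\ge1$ such that $(K_0+K_1)\lambda(b)\le b/4$ for all $b\ge b_0$. Put
\[
\tau=\floor{\sqrt{n/(b_0+1)}},\qquad s=\ceil{n/\tau},\qquad m=\ceil{n/2}.
\]
There is an absolute constant $n_0$ such that, for $n\ge n_0$,
\begin{equation}\label{eq:large}
2\le\tau\le m,\qquad s^2=O(n),\qquad 4s\le n,\qquad \frac{\tau}{n}+\frac{m}{n-s}\le\frac34 .
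\end{equation}
For $n<n_0$, every latin square is $n_0$-log-balanced, so any top-balanced one will do (see \cite[Theorem~1]{AS} or Appendix~\ref{app:small}). Assume that $n\ge n_0$.

\paragraph{\textbf{Step 1: The top $s$ rows.}}
Take the top $s$ rows of $A'$. We rearrange each row outside $H$ so that no column repeats a player. Call a cell of this strip \emph{settled} if it lies in $H$ or in a row that has already been processed. We maintain that the settled cells of each column hold distinct players. Initially this holds by Lemma~\ref{lem:hyperbola}(a).

Row $1$ lies in $H$. For $k=2,\ldots,s$, the cells of row $k$ outside $H$ form an interval of length at least $n/2\ge2s$. Cut it into segments of lengths between $2s$ and $4s$. We reassign the players of each segment to its cells, forbidding a player to use a column in which she has a settled cell. Each cell forbids at most $s$ players. Each player is forbidden from at most $s$ cells, since she appears once in each row of the strip. By (H), the reassignment exists.

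No entry has moved by more than $4s$ columns. So an entry that entered or left a rectangle $I\times J$ started within $4s$ columns of an end of $I$. These starting cells lie in two rectangles of $A'$ with $\mu=O(s^2/n)=O(1)$. Hence each $N_i(I,J)$ changed by $O(1)$, and the strip is still log-balanced.

\paragraph{\textbf{Step 2: The first $m$ columns.}}
Keep only the first $m$ columns of the strip. Since $\tau^2\le n$, we have $(\tau-1)s<(\tau-1)(n/\tau+1)<n$. So in columns $t<\tau$ the strip lies in $H$ and agrees with $A$. Copy these columns entirely from $A$.

In each column $t\in[\tau,m]$, put the $n-s$ missing players in rows $s+1,\ldots,n$. For every interval $I\subseteq[\tau,m]$,
\[
N_i(I,(s,n])-\mu(I,(s,n])=-\big(N_i(I,[s])-\mu(I,[s])\big).
\]
As $s\le n-s$, the rectangle $I\times(s,n]$ is even. Spread $[\tau,m]\times(s,n]$; it becomes log-balanced.

The table $[m]\times[n]$ now consists of three log-balanced rectangles, so it is log-balanced. Its columns are permutations. It agrees with $P$ wherever both are defined, since the cells of $H$ in columns $t\ge\tau$ lie in the top $s$ rows. By Lemma~\ref{lem:hyperbola}(b), the top-balance condition holds for all $t\le m$.

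\paragraph{\textbf{Step 3: Removing repetitions from the rows.}}
The top $s$ rows have no repetitions. Cut the other rows into the bands
\[
R_u=\big(\ceil{n/(u+1)},\ceil{n/u}\big],\qquad u=1,\ldots,\tau-1 .
\]
The size $b$ of $R_u$ satisfies $b>\frac{n}{u(u+1)}-1\ge\frac{n}{\tau^2}-1\ge b_0$.

We count the cells of player $i$ in $R_u$, using Lemma~\ref{lem:plant} for columns $t<\tau$ and Lemma~\ref{lem:spread}(a) for the others. By \eqref{eq:large} and the choice of $b_0$,
\[
N_i([m],R_u)\le\frac{\tau b}{n}+K_1\lambda(b)+\frac{mb}{n-s}+K_0\lambda(b)\le b .
\]
Spread each rectangle $[m]\times R_u$. By Lemma~\ref{lem:spread}(b), no row contains a player twice. By Lemma~\ref{lem:spread}(c), each band is log-balanced.

A count $N_i(I,J)$ is unchanged if every band is either contained in $J$ or disjoint from it. Any rectangle can be cut into at most one rectangle of this kind and at most two rectangles inside single bands. So the whole table remains log-balanced. Moreover, each threshold $\ceil{n/t}$ is either at most $s$ or the last row of a band. So the top-balance condition still holds for all $t\le m$.

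\paragraph{\textbf{Step 4: The last $n-m$ columns.}}
Complete each row with its $n-m$ missing players. For every interval $J$ of rows,
\[
N_i((m,n],J)-\mu((m,n],J)=-\big(N_i([m],J)-\mu([m],J)\big).
\]
As $m\le2(n-m)$, the rectangle $(m,n]\times J$ is even. Each player appears exactly $n-m$ times in $(m,n]\times[n]$. Apply Lemma~\ref{lem:spread} to this rectangle, with the roles of rows and columns exchanged. By parts (b) and (c), we obtain a log-balanced latin square.

For $m<t<n$ we have $\ceil{n/t}=2=\ceil{n/m}$, so top-balance on day $t$ follows from top-balance on day $m$. On day $n$ it holds because row $1$ contains all players.

The construction solves polynomially many flow and matching problems of polynomial size, so it runs in polynomial time. \qed
\end{proof}

\section{Limits of Fairness After Every Day: Deficits}\label{sec:lower}
Could a better construction avoid the logarithm? We show that it could not, even if we drop the latin requirement, consider only periods that start on day $1$, and let players exceed their entitlement freely.

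\begin{definition}
The \emph{deficit} of player $i$ after day $t$ is
\[
\delta_i^t:=\max_{k\in[n]}\big(tk/n-N_i([t],[k])\big).
\]
\end{definition}
Taking $k=n$ shows that $\delta_i^t\ge0$.

\begin{theorem}\label{thm:lower}
Let $1\le T\le n$. Every permutation sequence of at least $T$ days satisfies
\[
\frac1n\sum_{i=1}^n\ \max_{t\in[T]}\delta_i^t\ \ge\ \frac{\floor{\log_4T}}{16}.
\]
\end{theorem}

Schmidt's theorem \cite{Schmidt} says that every sequence in $[0,1)$ deviates logarithmically from uniformity. But the deviation can be entirely a surplus, as it is for the van der Corput sequence. We therefore bound how far a player's worst deviation lies below her own mean deviation, and then show that these means nearly cancel across the players. Steps 1 and 2 adapt a method of Liardet \cite{Liardet} and of Tijdeman and Wagner \cite{TW}, as presented by Larcher \cite{Larcher}.

\begin{proof}
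Let $q=\floor{\log_4T}$; we may assume that $q\ge1$. Fix a player $i$. If she gets item $k$ on day $u$, put $p_u=(k-1)/n$. For $t\in\{0,\ldots,T\}$, real $y\in[0,1]$, and a non-empty set $S\subseteq\{0,\ldots,T\}$, define
\[
g_t(y)=|\{1\le u\le t:p_u<y\}|-ty,\qquad f_S(y)=\min_{t\in S}g_t(y).
\]
All these functions vanish at $y=0$ and $y=1$, and $g_0$ is identically zero. For $(k-1)/n<y\le k/n$ we have $g_t(y)\ge N_i([t],[k])-tk/n$. Hence
\begin{equation}\label{eq:fdelta}
f_S(y)\ge-\max_{t\in[T]}\delta_i^t .
\end{equation}
All integrals below are over $y\in[0,1]$.

\paragraph{\textbf{Step 1: Merging two sets of days.}}
Suppose that $\gamma:=\min S'-\max S>0$. Put $a=\min S$ and $L=\max S'-a$. We claim that
\begin{equation}\label{eq:merge}
\int f_{S\cup S'}\le\frac12\int f_S+\frac12\int f_{S'}-\frac{\gamma}{8L}.
\end{equation}
Let $F=f_S-f_{S'}$. Since $f_{S\cup S'}=\frac12(f_S+f_{S'}-|F|)$, it suffices to show that $\int|F|\ge\gamma/(4L)$.

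Subtracting $g_a$ from every $g_t$ does not change $F$. The points $p_{a+1},\ldots,p_{a+L}$ cut $(0,1)$ into open intervals. On each of them, $g_t-g_a$ is affine with slope $a-t$, for all $t\in S\cup S'$. So on each of them $F$ is continuous and piecewise affine. Its slopes have the form $t'-t$ with $t\in S$ and $t'\in S'$, and are thus at least $\gamma$.

If $0$ is a cut point, there are at most $L$ intervals. Otherwise, $F$ is continuous at $0$ and at $1$ and vanishes at both. We then join the last interval to the first by identifying $1$ with $0$, and again obtain at most $L$ intervals.

On an interval of length $\ell$, we have $|F(y)|\ge\gamma|y-y_0|$ for some $y_0$ in its closure. So the interval contributes at least $\gamma\ell^2/4$ to $\int|F|$. The lengths sum to $1$, so their squares sum to at least $1/L$. This proves \eqref{eq:merge}.

\paragraph{\textbf{Step 2: Merging at all scales.}}
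Let $S_1=\{0,1\}$ and $S_{h+1}=S_h\cup(3\cdot4^{h-1}+S_h)$. The set $S_h$ has minimum $0$, maximum $4^{h-1}$ and mean $4^{h-1}/2$. We claim that every translate $S\subseteq\{0,\ldots,T\}$ of $S_h$ satisfies
\begin{equation}\label{eq:scales}
\int f_S\le\frac1{|S|}\sum_{t\in S}\int g_t-\frac{h+1}{16}.
\end{equation}
For $h=1$, apply \eqref{eq:merge} with $\gamma=L=1$. To pass from $h$ to $h+1$, apply it to the two translates of $S_h$ that make up $S$. Here $\gamma=2\cdot4^{h-1}$ and $L=4^h$, so $\gamma/(8L)=1/16$.

\paragraph{\textbf{Step 3: Averaging over the players.}}
We have $\int g_t=\sum_{u=1}^t(\frac12-p_u)$. Each day's assignment is a bijection, so the average of $p_u$ over the players is $\frac12-\frac1{2n}$. Hence the average of $\int g_t$ is $t/(2n)$. Averaging \eqref{eq:fdelta} and \eqref{eq:scales} with $S=S_q$ gives
\[
\frac1n\sum_{i=1}^n\max_{t\in[T]}\delta_i^t\ge\frac{q+1}{16}-\frac{4^{q-1}}{4n}\ge\frac q{16},
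\]
where the last inequality uses $4^q\le n$. \qed
\end{proof}

For an integer $c\ge1$, a sequence of $n$ days is called \emph{$c$-balanced} \cite{AS} if $Z_i^t[j]\le\floor{(j+c-1)n/t+1}$ for all $i$ and all $1\le j\le t\le n$. Part (a) below gives a negative answer to Open Question~1 of \cite{AS}. Part (b) shows that Corollary~\ref{cor:ranks} is optimal up to the constant $C$.

\begin{corollary}\label{cor:lower}
(a) There is no $c$-balanced sequence for $n\ge4^{16c+1}$.

(b) Let $e$ be a non-negative non-decreasing function. Suppose that some permutation sequence satisfies $Z_i^t[j]\le\ceil{(j+e(j))n/t}$ for all $i$ and all $1\le j\le t\le n$. Then $e(j)\ge\floor{\log_4j}/16-1$ for every $j\in[n]$.
\end{corollary}
\begin{proof}
Suppose that $\delta_i^t>0$. Let $k$ attain the maximum in its definition, and put $j=N_i([t],[k])+1$. Then $j\le t$, $Z_i^t[j]\ge k+1$ and $\delta_i^t=tk/n-j+1$.

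In (a), this gives $k\le(j+c-1)n/t$, so all deficits are at most $c$. That contradicts Theorem~\ref{thm:lower} with $T=n$.

In (b), it gives $k<(j+e(j))n/t$. So, for any $T\le n$, all deficits up to day $T$ are at most $e(T)+1$. Now apply Theorem~\ref{thm:lower}. \qed
\end{proof}

\section{From Ranks to Values: Ordinal PROP$c$}\label{sec:prop}
A \emph{valuation} is a real vector $v_1>\cdots>v_n$, extended additively to bundles. A player's \emph{proportional share} after day $t$ is $\frac tn\sum_kv_k$. For $\alpha=1$, the next definition is that of \cite{AS}.

\begin{definition}
Let $c\ge1$ be an integer and $0<\alpha\le1$. The allocation after day $t$ is \emph{$\alpha$-PROP$c$ for $v$} if each player can reach at least $\alpha$ times her proportional share by exchanging at most $c$ of her items for equally many items that she does not hold. It is \emph{ordinally PROP$c$} if it is $1$-PROP$c$ for every valuation.
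\end{definition}

Balance is used in \cite{AS} as a sufficient condition for proportionality. To transfer our lower bound, we need the converse as well.

\begin{lemma}\label{lem:prop}
Let $t\le n$. The allocation after day $t$ is $\alpha$-PROP$c$ for all positive valuations if and only if
\begin{equation}\label{eq:prop}
N_i([t],[k])+c\ge\alpha\,tk/n\qquad\text{for all }i,k\in[n].
\end{equation}
It is ordinally PROP$c$ if and only if $\delta_i^t\le c$ for all $i$.
\end{lemma}
\begin{proof}
The last condition is \eqref{eq:prop} with $\alpha=1$, so we prove both statements together.

For necessity, let positive valuations tend to the vector that is $1$ on $[k]$ and $0$ elsewhere. In the limit the proportional share is $tk/n$. Whichever $c$ items are added, the limiting value of player $i$'s bundle is at most $N_i([t],[k])+c$.

For sufficiency, let $z_k$ be the current number of top-$k$ items in the player's bundle. Repeat the following $c$ times: exchange her worst item for the best item she does not hold, if there is one and it is better. No $z_k$ ever decreases. If $z_k<\min(k,t)$, then she misses an item of $[k]$ and holds an item outside $[k]$, so $z_k$ increases. At the end,
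\[
z_k\ge\min\{N_i([t],[k])+c,\ k,\ t\}\ge\alpha\,tk/n .
\]
The value of her new bundle and her proportional share are, respectively,
\[
tv_n+\sum_{k<n}(v_k-v_{k+1})z_k\qquad\text{and}\qquad tv_n+\sum_{k<n}(v_k-v_{k+1})\frac{tk}{n}.
\]
The first is at least $\alpha$ times the second whenever $v_n>0$ or $\alpha=1$. \qed
\end{proof}

\begin{theorem}\label{thm:prop}
(a) The square of Theorem~\ref{thm:main} is ordinally PROP$c$ after each day $t\le n$, with $c=\ceil{K\log(2+t)}$.

(b) If a permutation sequence is ordinally PROP$c$ after each of the first $T\le n$ days, then $c\ge\floor{\log_4T}/16$.

In particular, the smallest $c$ that can be maintained for $n$ days is $\Theta(\log n)$.
\end{theorem}
\begin{proof}
Log-balance gives $\delta_i^t\le K\lambda(t)$, so (a) follows from Lemma~\ref{lem:prop}. Part (b) follows from the same lemma and Theorem~\ref{thm:lower}. \qed
\end{proof}

For goods, a constant $c$ does suffice if the players give up a fixed percentage of their share. This uses the fact that the error in Theorem~\ref{thm:main} depends only on the entitlement.

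\begin{corollary}\label{cor:approx}
Let $0<\varepsilon\le1/2$. The square of Theorem~\ref{thm:main} is $(1-\varepsilon)$-PROP$c$ after every day $t\le n$, for all positive valuations, with $c=O(\log(1/\varepsilon))$. If $n\ge1/\varepsilon$, then any sequence that is $(1-\varepsilon)$-PROP$c$ for these days and valuations has $c\ge\floor{\log_4(1/\varepsilon)}/16-1$.
\end{corollary}
\begin{proof}
For every $\mu\ge0$,
\[
K\lambda(\mu)\le K\log(K/\varepsilon)+K\lambda(\varepsilon\mu/K)\le K\log(2K/\varepsilon)+\varepsilon\mu .
\]
So \eqref{eq:prop} holds with $\alpha=1-\varepsilon$ and $c=\ceil{K\log(2K/\varepsilon)}$. Conversely, \eqref{eq:prop} gives $\delta_i^t\le c+\varepsilon t$. Apply Theorem~\ref{thm:lower} with $T=\floor{1/\varepsilon}$. \qed
\end{proof}

\begin{remark}
If the players rank the items differently, each column can serve as a picking order, as in \cite{AS}. The $k$-th picker gets one of her own top $k$ items. So her counts with respect to her own ranking are at least $N_i([t],[k])$, and the positive parts of Theorem~\ref{thm:prop} and Corollary~\ref{cor:approx} remain valid.
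\end{remark}

\section{The Leading Constant: Open Question}\label{sec:open}
Let $c(n)$ be the smallest $c$ for which ordinal PROP$c$ can hold after each of $n$ days. Our constant $K$ is large. If we require neither top-balance nor a latin square, a known low-discrepancy sequence gives a small explicit constant.

For a sequence $x_1,x_2,\ldots$ in $[0,1)$, let $\Delta_t$ be the supremum of
\[
\big|\,|\{u\le t:a\le x_u<b\}|-t(b-a)\,\big|
\]
over $0\le a<b\le1$. Ostromoukhov \cite{Ostromoukhov} gave a sequence with $\limsup_t\Delta_t/\ln t<0.354$. On day $t$, give player $i$ the item $1+((i+\floor{nx_t})\bmod n)$. She gets a top-$k$ item exactly when $x_t$ lies in a fixed set of length $k/n$, which is an interval or the complement of one. Hence $\delta_i^t\le\Delta_t$. Together with Lemma~\ref{lem:prop} and Theorem~\ref{thm:prop}(b), this shows that, for all sufficiently large $n$,
\[
\frac{\log n}{32}-\frac1{16}\ \le\ c(n)\ \le\ \frac{\log n}{4}.
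\]

\begin{open}
Does $c(n)/\log n$ converge, and to what limit? What is the smallest $n$ with $c(n)>2$?
\end{open}
Theorem~\ref{thm:prop} bounds the latter number by $2^{66}$, which we expect to be far from tight.

\section{Related Work}\label{sec:related}
\paragraph{Balanced permutation sequences.}
The closest work is that of Adams and Segal-Halevi \cite{AS}. The model, the notions of top-balance and $c$-balance, and the implication from balance to proportionality are theirs, as is the announcement of an $O(\log n)$ upper bound on $c$. We also follow their plan of securing top-balance in the first $\ceil{n/2}$ columns and then completing the square. Their impossibility proofs examine the first four days and apply to $c=1$.

\paragraph{Repeated and temporal allocation.}
Igarashi et al.\ \cite{Igarashi} study repeated allocation without the restriction to one item per player per day. Cookson et al.\ \cite{Cookson} consider ordinal guarantees over time, and show that ordinal envy-freeness up to one item cannot always be maintained after each day.

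\paragraph{Known valuations.}
When the numeric values are known, a constant loss is possible. As noted in \cite{AS}, the algorithm of Biswas and Barman \cite{BB} maintains envy-freeness up to one item for a given common valuation. Chen \cite{Chen} obtains PROP1 after every arrival, for goods or for chores with known additive valuations, in a model with no daily assignment constraint. The logarithmic loss in Theorem~\ref{thm:prop} arises because one sequence must serve all valuations at once.

\paragraph{Discrepancy and rounding.}
The merging argument in Section~\ref{sec:lower} comes from \cite{Liardet,TW}; Larcher \cite{Larcher} uses it to bound the gap between the largest and smallest deviations of a single sequence. Rounding with error below one on initial intervals, as in \eqref{eq:round}, was studied by Knuth \cite{Knuth} and Doerr et al.\ \cite{DFKO}. Recursive halving is the principle behind the van der Corput sequence. Linial and Luria \cite{LL} study a different discrepancy of latin squares, defined by arbitrary sets of rows, columns and symbols.

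\appendix
\section{Small Values of $n$}\label{app:small}
For $n<n_0$, Theorem~\ref{thm:main} needs only a top-balanced latin square. For completeness, we obtain one from Lemma~\ref{lem:hyperbola} by the column-by-column approach of \cite{AS}. The case $n=1$ is trivial.

Start with $P$, whose first column is full. For $t=2,\ldots,\ceil{n/2}$, column $t$ has $w=n-\floor{n/t}$ empty cells and $w$ missing players. The row of each empty cell is filled exactly in columns $1,\ldots,t-1$. So each empty cell forbids at most $t-1$ players, and each player is forbidden from at most $t-1$ empty cells.

If $t\le n/2$, then $w\ge(t-1)n/t\ge2(t-1)$. If $t=(n+1)/2$, then $w=n-1=2(t-1)$. In both cases, (H) completes the column without repeating a player in a row.

Fill the remaining columns as in Step 4 of the proof of Theorem~\ref{thm:main}. The result is a latin square by Lemma~\ref{lem:spread}(b). Top-balance holds for $t\le\ceil{n/2}$ by Lemma~\ref{lem:hyperbola}(b), and for larger $t$ by the argument in Step 4.

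\end{document}
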